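\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Lower Tail Bounds for the Discrepancy of Latin Hypercube Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doerr, Doerr, and Gnewuch showed that a Latin hypercube sample of $N\ge1600d$ points in dimension $d\ge2$ has star discrepancy below $K\sqrt{d/N}$, for a small constant $K$, with probability at most $\exp(-\Omega(d))$. For every fixed $p\in\N$ and all $N\ge d\ge2$ we improve this to $\exp(-\Omega(\min\{N,d^p\}))$, with $K$ of order $2^{-p/2}p^{-1/4}$. We also prove that this order of $K$ is optimal when $d$ is large and $N\ge d^p$. Consequently, for small fixed $K$, large $d$, and $N$ at least a suitable power of $d$, the probability equals $\exp(-d^{\alpha})$ with $\alpha=2\log_2(1/K)-\frac12\log_2\log_2(1/K)+O(1)$. The same results hold for independent uniform points.
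\end{abstract}

\section{Introduction}

The standard measure of how evenly an $N$-point multi-set $P\subset[0,1)^d$ fills the unit cube is its \emph{star discrepancy}
\[
D^*_N(P):=\sup_{x\in[0,1]^d}\Big|\frac1N|P\cap[0,x)|-\lambda([0,x))\Big|.
\]
Here $\lambda$ is the Lebesgue measure, and the sets $[0,x)=\prod_j[0,x_j)$ are called \emph{anchored boxes}. Through the Koksma--Hlawka inequality, $D_N^*(P)$ controls the error of the equal-weight cubature with nodes $P$. Its dependence on $d$ is therefore central to high-dimensional integration.

Heinrich, Novak, Wasilkowski, and Wo\'zniakowski \cite{HNWW} proved that there are always point sets with $D_N^*(P)\le C\sqrt{d/N}$, and Suzuki \cite{Suz} recently obtained $C=2.3463$. Hinrichs \cite{Hin} showed that every $N$-point set satisfies
\begin{equation}\label{hin}
D_N^*(P)\ge\min\{c_0,c_1d/N\}
\end{equation}
with absolute constants $c_0,c_1>0$. Dick \cite{Dick} proved that the exponent of $N$ in the upper bound cannot be improved, even at the price of a polynomial factor in $d$.

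For the two most common random constructions, the typical discrepancy has order exactly $\sqrt{d/N}$. Upper bounds for Monte Carlo samples (independent uniform points) and for Latin hypercube samples can be found in \cite{GH}. The estimate
\begin{equation}\label{old}
\PP\big(D_N^*(X)<K\sqrt{d/N}\big)\le\exp(-\Omega(d)),
\end{equation}
with a small constant $K>0$, is due to Doerr \cite{Doe} for Monte Carlo samples with $N\ge d$. Doerr, Doerr, and Gnewuch \cite{DDG} proved it for Latin hypercube samples with $d\ge2$ and $N\ge1600d$. Both proofs build one test box by a greedy procedure that has a constant chance of success in each coordinate, which explains the exponent $d$. We know of no later improvement of \eqref{old}. Two questions arise.
\begin{itemize}
\item[(a)] Is the exponent in \eqref{old} really linear in $d$?
\item[(b)] How does the probability in \eqref{old} depend on $K$?
\end{itemize}
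For fixed $d$ and $N\to\infty$, question (b) is a relative of the small ball problem for the Brownian sheet; see \cite{BNU} for recent work. Our concern is large $d$.

In this note we answer (a) in the negative. For each $p$, the exponent can be raised to order $\min\{N,d^p\}$ by choosing $K$ of order $2^{-p/2}p^{-1/4}$. A converse bound shows that this choice is optimal up to an absolute factor if $d$ is large and $N\ge d^p$. For small $K$ and such large samples, this determines the power of $d$ in (b) up to an additive absolute constant.

\section{Lower Tail Bounds for Latin Hypercube Sampling}

We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line. The following sampling scheme goes back to McKay, Beckman, and Conover \cite{MBC}.

\begin{definition}
Let $\pi_1,\dots,\pi_d$ be uniform random permutations of $[N]$ and let $u_{n,j}$ be uniform on $[0,1)$, all independent. The points $X_1,\dots,X_N$ with coordinates $X_{n,j}=(\pi_j(n)-u_{n,j})/N$ form a \emph{Latin hypercube sample}.
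\end{definition}

Throughout this section, $X$ is either a Latin hypercube sample or a Monte Carlo sample of $N$ points in $[0,1)^d$. We first record what is known.

\begin{theorem}[\cite{GH,Doe,DDG}]\label{known}
There are absolute constants $K^*,a>0$ such that for all $N\ge d\ge2$
\[
\PP\big(D_N^*(X)\le3\sqrt{d/N}\big)\ge0.96
\quad\text{and}\quad
\PP\big(D_N^*(X)<K^*\sqrt{d/N}\big)\le e^{-ad}.
\]
\end{theorem}

The range $d\le N<1600d$, which is excluded in \cite{DDG}, is covered by \eqref{hin}. Now put
\[
K_p:=2^{-p/2}p^{-1/4}.
\]
Our first result contains \eqref{old} as the case $p=1$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that for all $p\in\N$ and all $N\ge d\ge2$
\[
\PP\Big(D_N^*(X)<cK_p\sqrt{d/N}\Big)\le\exp\Big(-(2p)^{-Cp}\min\{N,d^p\}\Big).
\]
\end{theorem}

Our second result is a converse with the same $K_p$.

\begin{theorem}\label{converse}
There is an absolute constant $C$ such that for all $p\in\N$, $d\ge2$, and $N\ge(Cd\log d)^p$
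\[
\PP\Big(D_N^*(X)\le CK_p\sqrt{d/N}\Big)\ge\exp\big(-(Cd\log d)^p\big).
\]
\end{theorem}

Let $p\ge2$, let $d$ be large in terms of $p$, and let $N\ge d^p$. Since $K_{p-1}\le2K_p$, Theorem~\ref{converse} with $p-1$ in place of $p$ shows that the threshold in Theorem~\ref{main} can be raised by at most an absolute factor. We make no claim of optimality for smaller $N$.

\begin{corollary}
Put $p(K):=2\log_2(1/K)-\frac12\log_2\log_2(1/K)$.
\begin{itemize}
\item[(i)] There are absolute constants $c,C>0$ such that for $0<K\le c$, $d\ge d_0(K)$, and $N\ge d^{p(K)+C}$
\[
\exp\big(-d^{p(K)+C}\big)\le\PP\big(D_N^*(X)<K\sqrt{d/N}\big)\le\exp\big(-d^{p(K)-C}\big).
\]
\item[(ii)] If $d\to\infty$ and $K\to0$ with $\log(1/K)=d^{o(1)}$, and if $N\ge d^{3\log_2(1/K)}$, then
\[
\PP\big(D_N^*(X)<K\sqrt{d/N}\big)=\exp\big(-d^{(2+o(1))\log_2(1/K)}\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
We have $K_{p(K)}/K\to2^{-1/4}$ as $K\to0$, and $K_{p+1}\le K_p/\sqrt2$. For small $K$ there are therefore $p_-,p_+\in\N$ within bounded distance of $p(K)$ such that $CK_{p_+}<K\le cK_{p_-}$. Apply Theorem~\ref{main} with $p_-$ and Theorem~\ref{converse} with $p_+$. The factors $(2p)^{Cp}$ and $(C\log d)^p$ are $d^{o(1)}$ in case (i) and $d^{o(p)}$ in case (ii).
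\end{proof}

For example, $\PP(D_N^*(X)<N^{-1/2})=\exp(-d^{(1+o(1))\log_2d})$ if $d\to\infty$ and $N\ge d^{2\log_2d}$.

\section{Proof of Theorem~\ref{main}}

We split the coordinates into two halves. In the second half we cut off thin slabs, as in \cite{Doe,DDG}. In the first half we use many boxes at once and isolate level $k=p-1$ of their Hoeffding (ANOVA) decomposition. Small discrepancy forces these components to be spread over many directions. Dick \cite{Dick} uses a Gram matrix estimate of this kind for a different purpose. Finally, we test against complex Riesz products, a device that goes back to Salem and Zygmund \cite{SZ}; Riesz products were brought into discrepancy theory by Hal\'asz \cite{Hal}.

We need Talagrand's convex distance inequality \cite[Theorem~4.1.1]{Tal95}.

\begin{theorem}\label{tal}
Let $r$ be uniform on $\{-1,1\}^n$ and $\emptyset\ne A\subseteq\{-1,1\}^n$. For the Euclidean distance,
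\[
\EE\exp\big(\operatorname{dist}(r,\conv A)^2/16\big)\le1/\PP(r\in A).
\]
In particular, $\EE\operatorname{dist}(r,\conv A)^2\le16\log(1/\PP(r\in A))$.
\end{theorem}

We also use the following consequence of Hoeffding's inequality and stochastic domination (see \cite[Section~3]{DDG}). If each of $m$ successive trials succeeds with probability at least $3/4$ given the past, then fewer than $m/2$ succeed with probability at most $e^{-m/8}$.

The only randomness that our main estimate requires is the matching between the two halves.

\begin{proposition}\label{prop}
There is an absolute constant $C_0$ with the following property. Let $k,b\in\N$ satisfy
\[
b\ge b_k:=C_0k^{12},\qquad k^2b\le d/2,\qquad b^k\le N/d.
\]
Put $g=\lfloor d/2\rfloor$, and fix arbitrary $Y_1,\dots,Y_N\in[0,1)^{d-g}$ and $Z_1,\dots,Z_N\in[0,1)^g$. Let $\tau$ be a uniform random permutation of $[N]$ and $X_n=(Y_{\tau(n)},Z_n)$. Then
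\[
\PP\big(D_N^*(X)\le2^{-19}K_k\sqrt{d/N}\big)\le\exp\big(-d(b/b_k)^k\big).
\]
\end{proposition}

We prepare the proof with some notation and two lemmas. Put
\[
L=k^2,\quad \eta=\frac1{2k},\quad x=1-\eta,\quad \sigma^2=\binom Lk\eta^kx^{2L-k},\quad \Lambda=2^k\binom Lk,\quad \Delta=b^{-k/2}.
\]
From $\binom Lk\ge L^k/(2\,k!)$, $x^{2L-k}\ge e^{-k}$, and $k!\le e\sqrt k(k/e)^k$ we get
\begin{equation}\label{sigma}
1\ge\sigma^2\ge K_k^2/(2e)\ge11^{-k},\qquad\text{while}\qquad 2\le\Lambda\le(2k^2)^k.
\end{equation}
Hence, if $C_0$ is large enough,
\begin{equation}\label{small}
\sqrt{d/N}\le\Delta\le10^{-3},\qquad \Lambda^2\Delta\le\sigma^2/40,\qquad 576k^6b^{-1/2}\le1/100.
\end{equation}

Choose disjoint sets $\Omega_1,\dots,\Omega_L\subseteq[d-g]$ of size $b$, and give $\Omega=\prod_l\Omega_l$ the uniform probability measure. For $\omega\in\Omega$ let $B_\omega$ be the anchored box $\{y: y_{\omega_l}<x\text{ for all }l\in[L]\}$. Let $E_l$ denote averaging over $\omega_l$. Then
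\[
\Pi:=\sum_{S\subseteq[L],\,|S|=k}\ \prod_{l\in S}(\Id-E_l)\prod_{l\notin S}E_l
\]
is an orthogonal projection on $L^2(\Omega)$ of rank $\binom Lk(b-1)^k$, and $\|\Pi f\|_\infty\le\Lambda\|f\|_\infty$. Define
\[
u_n(\omega):=1_{B_\omega}(Y_n),\qquad w_n:=\Pi u_n,\qquad \bar\Sigma:=\frac1N\sum_{n}w_n\otimes w_n.
\]
We identify operators on $L^2(\Omega)$ with their kernels, so the Hilbert--Schmidt norm $\|\cdot\|_\HS$ is the norm of $L^2(\Omega^2)$.

\begin{lemma}\label{lemY}
If $D_N^*(Y)\le\Delta$, then
\begin{itemize}
\item[(i)] $\frac1N\sum_nw_n(\omega)^2\le3\sigma^2$ for every $\omega\in\Omega$;
\item[(ii)] $\|\bar\Sigma\|_\HS\le\Lambda\Delta$;
\item[(iii)] at most $N^2/16$ pairs $(n,n')\in[N]^2$ satisfy $\|w_n-w_{n'}\|_2^2<\sigma^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel $H(\omega,\omega')=\frac1N\sum_nu_n(\omega)u_n(\omega')$ differs pointwise by at most $\Delta$ from
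\[
H_0(\omega,\omega')=\lambda(B_\omega\cap B_{\omega'})=\prod_l\big(x^2+x\eta1_{\{\omega_l=\omega'_l\}}\big).
\]
As an operator, $H_0=\prod_l(x^2E_l+\frac{x\eta}b\Id)$. Thus $\Pi H_0\Pi=\mu\Pi$ with
\[
\mu=(x\eta/b)^k(x^2+x\eta/b)^{L-k}\le b^{-k},
\]
whereas $\Pi H\Pi=\bar\Sigma$. By symmetry, the kernel of $\Pi$ equals $\operatorname{rank}\Pi$ on the diagonal. Therefore
\[
\bar\Sigma(\omega,\omega)\le\mu\operatorname{rank}\Pi+\Lambda^2\Delta\le\sigma^2e^{L/b}+\Lambda^2\Delta\le3\sigma^2,
\]
and $\|\bar\Sigma\|_\HS\le\mu\sqrt{\operatorname{rank}\Pi}+\Delta\le\big(\binom Lk^{1/2}+1\big)\Delta\le\Lambda\Delta$. This proves (i) and (ii).

Let $a_l(y)$ be the fraction of $j\in\Omega_l$ with $y_j<x$. With $a_l=a_l(Y_n)$ we have
\[
\|w_n\|_2^2=\sum_{|S|=k}\prod_{l\in S}a_l(1-a_l)\prod_{l\notin S}a_l^2.
\]
Call $n$ typical if $|a_l(Y_n)-x|\le\delta:=1/(12k^2)$ for all $l$. In that case
\[
\|w_n\|_2^2\ge\sigma^2(1-2\delta)^{2L}(1-2k\delta)^k\ge\sigma^2/2.
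\]
The functions $a_l$ and $a_l^2$ are averages of indicators of anchored boxes, so
\[
\frac1N\sum_n(a_l(Y_n)-x)^2\le\frac{x\eta}b+3\Delta\le4b^{-1/2}.
\]
By Markov's inequality and \eqref{small}, at most $N/100$ indices are not typical. Moreover,
\[
N^{-2}\sum_{n,n'}\langle w_n,w_{n'}\rangle^2=\|\bar\Sigma\|^2_\HS\le\sigma^4/1600,
\]
so at most $N^2/100$ pairs have $\langle w_n,w_{n'}\rangle>\sigma^2/4$. Every other pair of typical indices satisfies $\|w_n-w_{n'}\|_2^2\ge\sigma^2/2$.
\end{proof}

In the second half of the coordinates, consider the slabs $S_j=\{z:z_j\ge1-1/g\}$, $j\in[g]$, and the anchored boxes $C_T=[0,1)^g\setminus\bigcup_{j\in T}S_j$, $T\subseteq[g]$.

\begin{lemma}\label{lemZ}
If $D_N^*(Z)\le10^{-3}$, then at least $N/4$ points of $Z$ lie in no slab. Moreover, there is a set $J\subseteq[g]$ with $|J|\ge g/8$ such that for each $j\in J$ at least $N/(16g)$ points lie in $S_j$ and in no other slab.
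\end{lemma}

\begin{proof}
The first claim holds since $g\ge3$ and hence $\lambda(C_{[g]})=(1-1/g)^g\ge0.29$.

Let $\kappa(z)$ be the number of slabs containing $z$. If $T$ contains each $j$ independently with probability $19/20$, then $\EE\,1_{C_T}=20^{-\kappa}$. So $f=20(20^{-\kappa}-1_{\{\kappa=0\}})$ is a linear combination of indicators of anchored boxes with absolute coefficient sum at most $40$. Also $1_{\{\kappa=1\}}\le f\le1_{\{\kappa=1\}}+1/20$. The fraction of points with $\kappa=1$ is thus at least
\[
(1-1/g)^{g-1}-0.04-0.05>1/4.
\]
Let $J$ consist of all $j$ with the stated property. At most $N(|J|/g+10^{-3})$ points lie outside $C_J$. Hence $1/4\le1/16+|J|/g+10^{-3}$, which gives $|J|\ge g/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $t=2^{-17}\sigma\sqrt{dN}$. By \eqref{sigma}, it suffices to bound $\PP(ND_N^*(X)\le t)$. Coordinate projections do not increase the star discrepancy, so this probability is zero unless $D_N^*(Y),D_N^*(Z)\le\Delta$. We may therefore use both lemmas.

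Let $m=\lfloor N/(16g)\rfloor$, so that $m\ge N/(16d)\ge\Delta^{-2}/16$. For each $j\in J$ choose a \emph{group} of $m$ \emph{couples} $(s,s')$ of indices such that $Z_s$ lies only in the slab $S_j$ and $Z_{s'}$ lies in no slab. By Lemma~\ref{lemZ}, all $2m|J|\le N/8$ indices can be taken distinct.

\medskip\noindent\emph{Step 1: Selecting couples.}
Reveal $(\tau(s),\tau(s'))$ one couple at a time, group after group, and write $w=w_{\tau(s)}-w_{\tau(s')}$. Given the past, each possible value of $(\tau(s),\tau(s'))$ has probability at most $2/N^2$. Hence every positive semidefinite quadratic form $q$ that is determined by the past satisfies
\begin{equation}\label{quad}
\EE[q(w)\mid\text{past}]\le\frac2{N^2}\sum_{n,n'}q(w_n-w_{n'})\le\frac4N\sum_nq(w_n).
\end{equation}
Let $\Sigma$ be the sum of $w'\otimes w'$ over the vectors $w'$ of the couples kept so far in the current group. We \emph{keep} the new couple if
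\[
\|w\|_2^2\ge\sigma^2/2\qquad\text{and}\qquad\langle w,\Sigma w\rangle\le32\Lambda\Delta\|\Sigma\|_\HS.
\]
By Lemma~\ref{lemY}(iii), the first condition fails with conditional probability at most $1/8$. So does the second, because \eqref{quad} and Lemma~\ref{lemY}(ii) bound the conditional mean of $\langle w,\Sigma w\rangle$ by $4\langle\Sigma,\bar\Sigma\rangle_\HS\le4\Lambda\Delta\|\Sigma\|_\HS$.

Since $\|w\|_2\le1$, keeping a couple increases $\|\Sigma\|_\HS^2$ by an amount between $0$ and $64\Lambda\Delta\|\Sigma\|_\HS+1$. The final operator $\Sigma_j$ of group $j$ thus satisfies $\|\Sigma_j\|_\HS^2\le64m\Lambda\Delta\|\Sigma_j\|_\HS+m$, and so
\begin{equation}\label{HS}
\|\Sigma_j\|_\HS\le64m\Lambda\Delta+\sqrt m\le66m\Lambda\Delta.
\end{equation}

Call a group \emph{good} if at least $m/2$ of its couples are kept and, for every $\omega$, the sum of $w(\omega)^2$ over its $m$ couples is at most $25m\sigma^2$. We have $w(\omega)^2\le4\Lambda^2$. By \eqref{quad} and Lemma~\ref{lemY}(i), the conditional mean of $w(\omega)^2$ is at most $12\sigma^2$. As $e^y\le1+(e-1)y$ on $[0,1]$, it follows that
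\[
\EE\big[\exp\big(w(\omega)^2/(4\Lambda^2)\big)\mid\text{past}\big]\le\exp\big(21\sigma^2/(4\Lambda^2)\big).
\]
For fixed $\omega$, the sum therefore exceeds $25m\sigma^2$ with probability at most $e^{-\zeta}$, where $\zeta:=m\sigma^2/\Lambda^2$. By \eqref{sigma} and \eqref{small}, $b^{k/2}\le\zeta\le m/4$. Given all earlier groups, a group thus fails to be good with probability at most $e^{-m/8}+b^Le^{-\zeta}\le e^{-\zeta/4}$, for large $C_0$. The set $J'$ of good groups hence satisfies
\begin{equation}\label{fail}
\PP(|J'|<|J|/2)\le2^{|J|}e^{-\zeta|J|/8}\le\exp\big(-c\,d\,b^k\sigma^2/\Lambda^2\big).
\end{equation}

\medskip\noindent\emph{Step 2: Random signs.}
The selection depends only on the unordered pairs $\{\tau(s),\tau(s')\}$. Fix these pairs, and assume $|J'|\ge|J|/2\ge d/48$. Let $I_j$ be the set of kept couples of group $j$, and $I=\bigcup_{j\in J'}I_j$. Fix also the values of $\tau$ outside the couples in $I$. What remains random is the order within these couples, which we encode by a uniform $r\in\{-1,1\}^I$.

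For a couple $i\in I$ with values $n<n'$, put $v_i=u_n-u_{n'}$. If $i\in I_j$, the number of points that this couple places in $B_\omega\times C_T$ is $(u_n+u_{n'})(\omega)$ for $j\notin T$, and $\frac12(u_n+u_{n'}+r_iv_i)(\omega)$ for $j\in T$. For $T\subseteq J'$ we therefore have
\[
|X\cap(B_\omega\times C_T)|=f_0(\omega,T)+\frac12\sum_{j\in T}\sum_{i\in I_j}r_iv_i(\omega),
\]
where $f_0$ does not depend on $r$.

Let $A$ be the set of $r$ for which $ND_N^*(X)\le t$. We may assume that $A$ contains some $r^0$. For $z\in A$ and all $\omega,T$, the last display gives $|\sum_{j\in T}\sum_{i\in I_j}(z_i-r_i^0)v_i(\omega)|\le4t$. Take for $T$ first the groups with positive inner sum and then the others. By convexity we obtain
\begin{equation}\label{l1}
\sum_{j\in J'}\Big|\sum_{i\in I_j}(z_i-r_i^0)v_i(\omega)\Big|\le8t\qquad\text{for all }z\in\conv A,\ \omega\in\Omega.
\end{equation}

\medskip\noindent\emph{Step 3: A test vector of small norm.}
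Put $\beta=5\sigma\sqrt m$ and $h_i=\Pi v_i/\beta$. For $j\in J'$ we have $\sum_{i\in I_j}h_i^2\le1$ pointwise. Define
\[
s_j:=\operatorname{Im}\prod_{i\in I_j}\big(1+\sqrt{-1}\,r_ih_i\big)
=\sum_{\substack{S\subseteq I_j\\|S|\text{ odd}}}(-1)^{(|S|-1)/2}\prod_{i\in S}r_ih_i,
\qquad \ell_i(r):=\langle s_j,v_i\rangle\quad(i\in I_j).
\]
Then $|s_j|\le\sqrt e<2$, so \eqref{l1} yields
\begin{equation}\label{test}
|\ell(r)\cdot(z-r^0)|\le16t\qquad\text{for all }r\text{ and all }z\in\conv A.
\end{equation}
The expansion of $s_j$ shows that $\EE\,\ell(r)=0$ and
\begin{equation}\label{gain}
\EE[\ell(r)\cdot r]=\sum_{i\in I}\frac{\|\Pi v_i\|_2^2}\beta\ge G:=\frac{|J'|\sigma\sqrt m}{20}\ge\frac{\sigma\sqrt{dN}}{3840}\ge32t.
\end{equation}

Next we bound $\EE|\ell(r)|^2$. By orthogonality of the products of signs,
\[
\sum_{i\in I_j}\EE\,\ell_i(r)^2=\sum_{\substack{S\subseteq I_j\\|S|\text{ odd}}}\ \sum_{i\in I_j}\Big\langle\prod_{i'\in S}h_{i'},v_i\Big\rangle^2.
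\]
The sets of size one contribute $\|\Sigma_j\|_\HS^2/\beta^2$. For sets of size $n\ge3$, we pass to ordered $n$-tuples and add the nonnegative terms with repeated indices. Write $F(\omega,\omega')=\sum_{i\in I_j}h_i(\omega)h_i(\omega')$, so that $F=\Sigma_j/\beta^2$ and $|F|\le1$. As $|v_i|\le1$, the sets of size $n$ contribute at most
\[
\frac1{n!}\,\EE_{\omega,\omega'}\Big[F(\omega,\omega')^n\sum_{i\in I_j}v_i(\omega)v_i(\omega')\Big]\le\frac m{n!}\,\frac{\|\Sigma_j\|_\HS^2}{\beta^4}.
\]
Summing over $n$ and $j$ and using \eqref{HS}, we get
\begin{equation}\label{norm}
\EE|\ell(r)|^2\le\sum_{j\in J'}\frac{\|\Sigma_j\|_\HS^2}{m\sigma^4}\le\frac{66^2|J'|m\Lambda^2}{\sigma^4b^k}.
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
Let $z(r)$ be the point of $\conv A$ closest to $r$. From \eqref{test}, \eqref{gain}, $\EE\,\ell(r)=0$, and Theorem~\ref{tal},
\[
G/2\le\EE[\ell(r)\cdot(r-z(r))]\le\big(\EE|\ell(r)|^2\big)^{1/2}\big(16\log(1/\PP(r\in A))\big)^{1/2}.
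\]
By \eqref{norm}, this gives $\PP(r\in A)\le\exp(-c\,d\,b^k\sigma^6/\Lambda^2)$. Adding \eqref{fail} and using \eqref{sigma}, we arrive at
\[
\PP(ND_N^*(X)\le t)\le2\exp\Big(-c\,d\Big(\frac b{5324k^4}\Big)^k\Big).
\]
For large $C_0$ this is at most $\exp(-d(b/b_k)^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $c=\min\{K^*,2^{-19}\}$. The case $p=1$ follows from Theorem~\ref{known}. For $p\ge2$ put $k=p-1$, $\rho=\min\{d/(2k^2),(N/d)^{1/k}\}$, and
\[
\xi:=d\Big(\frac\rho{2b_k}\Big)^k\ge(4C_0k^{14})^{-k}\min\{N,d^p\}.
\]
If $\rho<2b_k$, then $\xi\le d$, and Theorem~\ref{known} bounds the probability by $e^{-a\xi}$.

Otherwise write $X_n=(Y_n,Z_n)$. For both sampling schemes, $(Y_n)_n$ is exchangeable and independent of $(Z_n)_n$. So the law of $X$ is unchanged if the $Y_n$ are permuted by an independent uniform $\tau$. Condition on $Y$ and $Z$ and apply Proposition~\ref{prop} with $b=\lfloor\rho\rfloor\ge\rho/2$. This bounds the probability by $e^{-\xi}$. In both cases the claim follows.
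\end{proof}

\section{Proof of Theorem~\ref{converse}}

We first approximate all indicators of anchored boxes by one space of dimension $(Cd\log d)^k$. We then perturb the sampling distribution so that this space is integrated almost exactly. For Gaussian measures, the passage from finite-dimensional approximation to small ball estimates is classical \cite{LL}. Sampling densities that correct earlier errors are used in \cite{DFGR}.

Let $W$ be the isonormal Gaussian process on $L^2=L^2([0,1)^d)$. The \emph{Gaussian width} of $\mathcal H\subset L^2$ is $\gw(\mathcal H)=\EE\sup_{h\in\mathcal H}|W(h)|$. It is subadditive under unions and sums of sets. By the Sudakov--Fernique inequality, linear contractions do not increase it. If $\|h\|_2\le\delta$ on $\mathcal H$, Dudley's bound in terms of covering numbers reads
\[
\gw(\mathcal H)\le C\int_0^\delta\sqrt{\log(2\mathcal N(\mathcal H,\varepsilon))}\,d\varepsilon.
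\]
The class $\mathcal B$ of indicators of anchored boxes has VC dimension $d$, so $\mathcal N(\mathcal B,\varepsilon)\le(C/\varepsilon)^{2d}$ for $\varepsilon\le1$ by \cite{Hau}. Thus, for a linear contraction $A$ and $\mathcal B'\subseteq\mathcal B$,
\begin{equation}\label{local}
\sup_{f\in\mathcal B'}\|Af\|_2\le\delta\le1\quad\Longrightarrow\quad\gw(A\mathcal B')\le C\delta\sqrt{d\log(2/\delta)}.
\end{equation}
We also need a standard chaining bound.

\begin{theorem}\label{chain}
Let $\mathcal H$ be a finite set of functions bounded by $B$ in absolute value. Let $U_1,\dots,U_n$ be independent points in $[0,1)^d$ with a common density bounded by $3/2$. Then
\[
\EE\max_{h\in\mathcal H}\Big|\sum_{i=1}^n\big(h(U_i)-\EE h(U_i)\big)\Big|\le C\big(\sqrt n\,\gw(\mathcal H)+B\log(2|\mathcal H|)\big).
\]
\end{theorem}

Indeed, Bernstein's inequality and \cite[Theorem~1.2.7]{Tal05} give the bound $C(\sqrt n\,\gamma_2+\gamma_1)$, with the chaining functionals of $\mathcal H\cup\{0\}$ in $L^2$ and $L^\infty$, respectively. The majorizing measure theorem \cite[Theorem~2.1.1]{Tal05} gives $\gamma_2\le C\gw(\mathcal H)$, and $\gamma_1\le CB\log(2|\mathcal H|)$ is immediate from the definition.

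Let $\varphi\in L^2[0,1)$ be a unit vector with $1/2\le\varphi\le2$, and let $E$ be the orthogonal projection onto its span. On $L^2$ define the orthogonal projections
\[
P_S=\bigotimes_{j\in S}(\Id-E)\otimes\bigotimes_{j\notin S}E,\qquad P_{\ge k}=\sum_{|S|\ge k}P_S,\qquad P_{<k}=\Id-P_{\ge k}.
\]
For $\varphi=1$ this is the ANOVA decomposition. Put $\bar\varphi(t)=\frac1t\int_0^t\varphi$.

\begin{lemma}\label{level}
Let $k,d\ge2$, and suppose that $\prod_j\bar\varphi(x_j)^{-2}\le\vartheta$ on a Cartesian product $\mathcal Y\subseteq(0,1]^d$. Then for all $x,x'\in\mathcal Y$
\[
\|P_{\ge k}1_{[0,x)}\|_2^2\le K_k^2\vartheta,\qquad
\|P_{\ge k}(1_{[0,x)}-1_{[0,x')})\|_2^2\le CK_k^2\vartheta\,\|x-x'\|_1.
\]
\end{lemma}

\begin{proof}
Let $\xi_j$ be independent Bernoulli variables with
\[
\PP(\xi_j=0)=\|E1_{[0,x_j)}\|_2^2/x_j=x_j\bar\varphi(x_j)^2=:e^{-s_j}.
\]
Then $\|P_{\ge k}1_{[0,x)}\|_2^2=\lambda([0,x))\,\PP(\sum_j\xi_j\ge k)$. The sum $\sum_j\xi_j$ is stochastically dominated by a Poisson variable with mean $s=\sum_js_j$. By Stirling's formula, $e^{-y}y^i/i!\le(2\pi i)^{-1/2}$ for $y\ge0$. Hence
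\[
\|P_{\ge k}1_{[0,x)}\|_2^2\le\lambda([0,x))\,e^s\sum_{i\ge k}2^{-i}\,\frac{e^{-2s}(2s)^i}{i!}\le K_k^2\prod_j\bar\varphi(x_j)^{-2}.
\]
This proves the first bound. The computation is valid in every dimension and for every $k\ge1$.

For the second bound, telescope $1_{[0,x)}-1_{[0,x')}=\sum_j\delta_j\otimes F_j$. Here $\delta_j=1_{[0,x_j)}-1_{[0,x_j')}$ acts in coordinate $j$, and $F_j$ is the indicator of a $(d-1)$-dimensional anchored box with sides taken from $x$ and $x'$. Write either of $1_{[0,x)}$, $1_{[0,x')}$ as $h\otimes F$ in the same way. Then
\[
\langle P_{\ge k}(\delta_j\otimes F_j),h\otimes F\rangle
=\langle E\delta_j,h\rangle\langle P_{\ge k}F_j,F\rangle+\langle(\Id-E)\delta_j,h\rangle\langle P_{\ge k-1}F_j,F\rangle.
\]
The two one-dimensional inner products are at most $3|x_j-x'_j|$ in absolute value. Omitting a coordinate increases $\prod_j\bar\varphi(x_j)^{-2}$ by a factor of at most $4$. By Cauchy--Schwarz and the first bound, the other two inner products are therefore at most $4K_{k-1}^2\vartheta$ in absolute value. Summing over $j$ and over the two choices of $h\otimes F$ completes the proof.
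\end{proof}

For a subspace $V$ of $L^2$, we write $P_V$ for the orthogonal projection onto $V$.

\begin{lemma}\label{space}
For $k,d\ge2$ there is a subspace $V_0\subset L^2$ with
\[
\dim V_0\le(Cd\log d)^k\qquad\text{and}\qquad\gw(P_{V_0^\perp}\mathcal B)\le CK_k\sqrt d.
\]
It consists of step functions on a product grid with at most $C^k\log d$ intervals per coordinate.
\end{lemma}

\begin{proof}
Let $\mathcal X=\{x\in(0,1]^d:\sum_j(1-x_j)\le2k\}$. For $x\notin\mathcal X$ we have $\|1_{[0,x)}\|_2\le e^{-k}$. By \eqref{local}, these boxes contribute at most $Ce^{-k}\sqrt{kd}\le CK_k\sqrt d$ to the width.

\medskip\noindent\emph{Step 1: Choosing $\varphi$ according to $x$.}
For $Q\in\{1,2,4,\dots\}$ put
\[
\mathcal X_Q=\big\{x\in\mathcal X:\ |\{j:d(1-x_j)\ge4^iQ\}|\le2^{-i}d\ \text{ for all }i\in\N\big\},
\]
and let $\mathcal X_{1/2}=\emptyset$. These sets increase to $\mathcal X$. For $x\in\mathcal X_1$ put $\theta=u=0$. For $x\in\mathcal X_Q\setminus\mathcal X_{Q/2}$ with $Q\ge2$, choose $i\in\N$ such that $T=\{j:d(1-x_j)\ge4^iQ/2\}$ has more than $2^{-i}d$ elements. This forces $4^iQ\le2d$ and $2^iQ\le4k$. Put $\theta=2^{-i-1}$ and $u=4^iQ/(8d)$, so that
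\[
\theta,u\le1/4,\qquad |T|\ge2\theta d,\qquad\theta^2ud=Q/32\le k.
\]
In both cases, assign to $x$ the unit vector
\[
\varphi=\big(1-\theta1_{[1-u,1)}\big)/\nu,\qquad\nu^2=1-2\theta u+\theta^2u.
\]
At most $Ck$ different functions $\varphi$ occur.

For $t\le1-u$ we have $\bar\varphi(t)^{-2}=\nu^2\le e^{-\theta u}$. For all $t$ we have $\bar\varphi(t)^{-2}\le\nu^2/(1-\theta u)^2\le1+\frac43\theta^2u$. For $Q\ge2$, Lemma~\ref{level} thus applies to the product set $\{x':x'_j\le1-u\text{ for }j\in T\}$, which contains $x$, with
\[
\vartheta=\exp(-\tfrac23\theta^2ud)=e^{-Q/48}.
\]
For $Q=1$ it applies to $(0,1]^d$ with $\vartheta=1$. For each $Q$ there are at most $4^d$ choices of $(i,T)$.

\medskip\noindent\emph{Step 2: The high levels.}
Every $x\in\mathcal X_Q$ satisfies
\[
\sum_j\big(d(1-x_j)/Q\big)^{1/3}\le d\sum_{i\ge0}2^{-i}4^{(i+1)/3}\le8d.
\]
For $0<\varepsilon\le1$, the number of values of the vector $(\lfloor d(1-x_j)/\varepsilon\rfloor)_j$ on $\mathcal X_Q$ is therefore at most
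\[
e^{8d}\Big(\sum_{n\ge0}e^{-(n\varepsilon/Q)^{1/3}}\Big)^d\le(CQ/\varepsilon)^d.
\]
Two points with the same value have $\ell_1$-distance at most $\varepsilon$.

Let $\mathcal R_Q$ consist of the functions $P_{\ge k}1_{[0,x)}$ with $x\in\mathcal X_Q\setminus\mathcal X_{Q/2}$, each formed with the $\varphi$ assigned to $x$. By Lemma~\ref{level}, their norms are at most $\delta_Q:=CK_ke^{-Q/96}$, and $\mathcal N(\mathcal R_Q,\delta_Q\sqrt\varepsilon)\le4^d(CQ/\varepsilon)^d$. Dudley's bound gives
\begin{equation}\label{high}
\sum_Q\gw(\mathcal R_Q)\le C\sum_Q\delta_Q\sqrt{d\log(2Q)}\le CK_k\sqrt d.
\end{equation}

\medskip\noindent\emph{Step 3: The low levels.}
We use a sparse grid construction of Smolyak type. For $i\ge0$ let $\Gamma_i$ be the set of positive numbers of the form $1-((1+2^{-i})^n-1)/d$ with $n\in\N\cup\{0\}$. For $t\in(0,1]$, the smallest $t_i\in\Gamma_i\cap[t,1]$ satisfies $t_i-t\le2^{-i}(1-t+1/d)$. Write
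\[
1_{[0,t)}=\sum_{i\ge0}f_{i,t},\qquad f_{0,t}=1_{[0,t_0)},\qquad f_{i,t}=1_{[0,t_i)}-1_{[0,t_{i-1})}\quad(i\ge1).
\]
For fixed $i$, the $f_{i,t}$ span a space $W_i$ of dimension at most $C2^i\log d$. Moreover,
\[
\|(\Id-E)f_{i,t}\|_2^2\le2^{1-i}\gamma(t),\qquad\gamma(t):=1-t+1/d+\theta^2u.
\]
For $i\ge1$ this follows from the bound on $t_i-t$. For $i=0$ it follows from $\|f_{0,t}-\nu\varphi\|_2^2\le1-t+\theta^2u$. Note that $\sum_j\gamma(x_j)\le4k$ for $x\in\mathcal X$.

Let $V_0$ be the sum of the spaces
\[
\bigotimes_{j\in S}(\Id-E)W_{i_j}\otimes\bigotimes_{j\notin S}\operatorname{span}\{\varphi\}
\]
over all occurring $\varphi$, all $S\subseteq[d]$ with $|S|<k$, and all $(i_j)_{j\in S}$ with $\sum_ji_j\le1000k$. Then
\[
\dim V_0\le Ck\cdot d^k\cdot2^{1001k}\cdot2^{1000k}(C\log d)^k\le(Cd\log d)^k,
\]
and $V_0$ consists of step functions as stated.

Let $x\in\mathcal X$ and $|S|<k$, and expand $P_S1_{[0,x)}$ using the $f_{i,x_j}$, $j\in S$. Since $\sqrt2\sum_{i\ge0}2^{-i/4}<9$, the terms with $\sum_ji_j>1000k$ have total norm at most $2^{-250k}\prod_{j\in S}9\sqrt{\gamma(x_j)}$. These remainders are orthogonal for different $S$. Therefore
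\[
\|P_{V_0^\perp}P_{<k}1_{[0,x)}\|_2^2\le2^{-500k}\prod_j\big(1+81\gamma(x_j)\big)\le2^{-500k}e^{324k}\le e^{-2k}.
\]
Applying \eqref{local} once for each $\varphi$, we see that these functions have width at most $Ck\,e^{-k}\sqrt{kd}\le CK_k\sqrt d$. Together with \eqref{high}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
For $p\le18$ the claim follows from Theorem~\ref{known}. So let $k=p-17\ge2$ and $\Theta=2^kd$.

\medskip\noindent\emph{Step 1: Reduction to independent points.}
Let $\mathcal F$ consist of the functions $1_{[0,x)}-\lambda([0,x))$ with $x\in\{0,\frac1N,\dots,1\}^d$, together with $d$ times each such function for which at most one $x_j$ differs from $1$. For points $U=(U_1,\dots,U_N)$ put
\[
\mathcal E(U)=\max_{f\in\mathcal F}\Big|\sum_nf(U_n)\Big|.
\]
Then $ND_N^*(U)\le\mathcal E(U)+d$, and each one-dimensional projection of $U$ has discrepancy at most $(\mathcal E(U)/d+1)/N$.

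Let $U$ be a Monte Carlo sample. The ranks $\pi_j(n)$ of $U_{n,j}$ within the coordinates $j$ form independent uniform permutations. As in \cite{Ste}, we use them to define a Latin hypercube sample $X$. It satisfies $|X_{n,j}-U_{n,j}|\le(\mathcal E(U)/d+2)/N$. Moving every coordinate by at most $\delta$ changes the star discrepancy by at most $d\delta$, so
\[
ND_N^*(X)\le2\mathcal E(U)+3d.
\]
Our assumption on $N$ gives $d\le K_k\sqrt{dN}$, and $K_k\le CK_p$. For both sampling schemes it thus suffices to prove
\begin{equation}\label{goal}
\PP\big(\mathcal E(U)\le CK_k\sqrt{dN}\big)\ge\exp\big(-(Cd\log d)^p\big).
\end{equation}

\medskip\noindent\emph{Step 2: A bounded approximation.}
Let $V$ be spanned by $V_0$ and all step functions of a single coordinate on the uniform grid of mesh $\Theta^{-4}$. Then $V$ contains the constants, and $\dim V\le M:=(C_1d\log d)^{k+5}$ with an absolute constant $C_1$. All functions in $V$ are constant on the cells of a grid with at most $\exp(C\Theta^2)$ cells.

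Let $\Phi$ be the vector of the functions in an orthonormal basis of $V$, and let $\chi$ be the indicator of $\{|\Phi|^2\le M\Theta^4\}$. By Markov's inequality, $\int(1-\chi)\le\Theta^{-4}$. A box indicator that depends on one coordinate is within $L^2$-distance $\Theta^{-2}$ of $V$. Lemma~\ref{space} and \eqref{local} hence give $\gw(\mathcal F)\le Cd^{3/2}$ and
\[
\gw(P_{V^\perp}\mathcal F)+\gw((1-\chi)\mathcal F)\le CK_k\sqrt d+Cd\,\Theta^{-2}\sqrt{d\log\Theta}\le CK_k\sqrt d.
\]
Put $\Psi=\chi\Phi-\int\chi\Phi$ and $Af=\Psi\cdot\int\Psi f$. For every vector $\xi$ we have
\[
\|\xi\cdot\Psi\|_2\le|\xi|,\qquad\int|\Psi|^2\le M,\qquad|\Psi|\le\beta:=2\Theta^2\sqrt M.
\]
Each $f\in\mathcal F$ has mean zero, so $f-Af$ is obtained by subtracting the mean from
\[
f-\chi P_V(\chi f)=(1-\chi)f+\chi P_{V^\perp}f+\chi P_V((1-\chi)f).
\]
Consequently,
\begin{equation}\label{resid}
\gw((\Id-A)\mathcal F)\le CK_k\sqrt d,\qquad\|f-Af\|_\infty\le2d\beta\quad(f\in\mathcal F).
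\end{equation}
By taking the constant in the theorem large, we may assume $N\ge C_2\Theta^8\beta^2=4C_2\Theta^{12}M$, where $C_2\ge1$ is a large absolute constant. Since $\log(\Theta^8\beta^2)\le C\Theta$ and $y^{-1/2}\log y$ decreases for $y\ge e^2$, this implies
\begin{equation}\label{logN}
\beta\log N\le C\Theta^{-3}\sqrt N.
\end{equation}

\medskip\noindent\emph{Step 3: A perturbed distribution.}
Choose $R$ with $\Theta^2\le2^{R-1}<2\Theta^2$, so that $R\le C\Theta$. Split $[N]$ into blocks of sizes
\[
n_i=\lfloor2^{1-i}N\rfloor-\lfloor2^{-i}N\rfloor\quad(1\le i<R),\qquad n_R=\lfloor2^{1-R}N\rfloor.
\]
Then $n_i\ge N/(4\Theta^2)$, $n_i\le3n_{i+1}$, $n_R\le N/\Theta^2$, and $\sum_i\sqrt{n_i}\le C\sqrt N$.

We define a new law $\PP'$ for $U$, with expectation $\EE'$. Given the earlier blocks, the points of block $i$ are independent with density $1+\rho_i$, where $\rho_1=0$. Put
\[
G_i(f)=\sum_{n\text{ in block }i}\Big(f(U_n)-\int f\,(1+\rho_i)\Big).
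\]
Let $\rho_{i+1}=-G_i(\Psi)\cdot\Psi/n_{i+1}$ if this function is bounded by $1/2$ in absolute value. Otherwise let $\rho_{i+1}=0$, and say that a \emph{failure} occurs. In both cases $\int\rho_{i+1}=0$.

For fixed $y$, the variable $G_i(\Psi)\cdot\Psi(y)$ is conditionally a sum of $n_i$ independent centered terms, each bounded by $2\beta^2$ and with variance at most $\frac32\beta^2$. By Bernstein's inequality, its absolute value exceeds $n_{i+1}/2$ with probability at most $2\exp(-cn_i/\beta^2)\le2\exp(-cC_2\Theta^6)$. A union bound over the blocks and grid cells shows that a failure has $\PP'$-probability at most $1/4$, if $C_2$ is large.

If there is no failure, then $n_{i+1}\int f\rho_{i+1}=-G_i(Af)$, and so
\[
\sum_nf(U_n)=\sum_{i<R}G_i(f-Af)+G_R(f)\qquad(f\in\mathcal F).
\]
Apply Theorem~\ref{chain} conditionally to each block. By \eqref{resid}, \eqref{logN}, and $\log(2|\mathcal F|)\le Cd\log N$,
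\begin{align*}
\EE'\max_{f\in\mathcal F}\Big|\sum_{i<R}G_i(f-Af)+G_R(f)\Big|
&\le C\Big(K_k\sqrt{dN}+\frac{d^{3/2}\sqrt N}\Theta+Rd^2\beta\log N\Big)\\
&\le C_3K_k\sqrt{dN}
\end{align*}
with an absolute constant $C_3$. By Markov's inequality, the event $\mathcal A=\{\mathcal E(U)\le4C_3K_k\sqrt{dN}\}$ satisfies $\PP'(\mathcal A)\ge1/2$.

\medskip\noindent\emph{Step 4: The cost of the perturbation.}
By the chain rule and $(1+y)\log(1+y)\le y+y^2$, the relative entropy of $\PP'$ with respect to the Monte Carlo law $\PP$ satisfies
\[
\mathrm{KL}(\PP'\,\|\,\PP)\le\sum_in_i\,\EE'\|\rho_i\|_2^2\le\sum_{i<R}\frac{\EE'|G_i(\Psi)|^2}{n_{i+1}}\le\sum_{i<R}\frac{3n_iM}{2n_{i+1}}\le5RM.
\]
The data processing inequality gives $\PP'(\mathcal A)\log(1/\PP(\mathcal A))\le\mathrm{KL}(\PP'\,\|\,\PP)+\log2$. Hence
\[
\log(1/\PP(\mathcal A))\le10RM+2\log2\le(Cd\log d)^{k+6}.
\]
This proves \eqref{goal} and with it the theorem.
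\end{proof}

\end{document}
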